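# Covering Numbers of Support Vector Machines for Every Kernel and Every Sample

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bounds on the covering numbers of support vector (SV) machines are usually stated in terms of the eigenvalues of the kernel, but eigenvalues do not determine these numbers. We give two descriptions that hold for every kernel, every sample of $m$ points and every scale, with no assumption on eigenfunctions or rates of decay. First, up to a power of $\ln\ln m$, the metric entropy equals the number of nats needed to quantize a kernel expansion with independent, identically distributed terms from the worst distribution. Thus the entropy of an arbitrary convex hull in Hilbert space is already present in the fluctuations of a single empirical mean. Second, once the entropy exceeds $\ln m$, it is determined, up to a factor $\ln\ln m$ in the scale, by the expected number of support vectors on Gaussian process labels. This can be estimated by quadratic programming. Examples show that neither factor can be replaced by a constant.**

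***Index Terms*—Convex hulls, covering numbers, kernel machines, rate-distortion theory, small ball probabilities, support vector (SV) machines.**

## I. Introduction

An SV machine with kernel $k$ and feature map $\Phi$ computes functions $x\mapsto\langle w,\Phi(x)\rangle$. The kernel enters the standard generalization bounds through the covering numbers of this class on a sample $x_1,\dots,x_m$. Let $\mathcal N(\epsilon)$ be the least number of such functions needed to approximate every one with $|w|\le1$ to within $\epsilon$ at all sample points. To compare kernels, one needs estimates of $\mathcal N(\epsilon)$ from both sides.

Guo, Bartlett, Shawe-Taylor and Williamson [5] proved an upper estimate. Suppose the integral operator of $k$ has eigenvalues $\lambda_i$ and eigenfunctions bounded by $C_k$. Then $e^h$ functions give accuracy $6C_k\sqrt{\mathcal D(h)}$, where

$$\mathcal D(h)=j^*\left(e^{-2h}\lambda_1\cdots\lambda_{j^*}\right)^{1/j^*}+\sum_{i>j^*}\lambda_i \tag{1}$$

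and $j^*$ is an effective dimension. Later spectral bounds appear in [18], and a bound independent of the kernel in [21].

No such formula can be accurate for all kernels. Compare an orthonormal basis of $\mathbb R^d$, repeated $5^d$ times, with a union of $5^d$ orthonormal bases that contains a $1/2$-net of the sphere. The two Gram matrices have the same spectrum. Yet $\ln\mathcal N(1/4)$ is $O(\ln d)$ in the first case and at least $d\ln2$ in the second.

Sharp results have therefore been obtained one family at a time, and for the kernel of the Brownian sheet only very recently [2]. By duality [1], the problem is that of the entropy of the convex hull of the feature vectors. The known estimates for convex hulls [3], [4] are sharp in the worst case, not for each set. Covering numbers are also linked to Gaussian small ball probabilities when both vary regularly [7], [8]. Mourtada [14] recently showed that, without regularity, small ball probabilities depend on local Gaussian widths as well as on covering numbers.

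Our starting point is that (1) is Shannon's distortion-rate function of a Gaussian source with spectrum $(\lambda_i)$. We replace this source by a sum that has not yet reached its Gaussian limit. For a distribution $P$ on $\{x_1,\dots,x_m\}\times[-1,1]$, draw $(X_l,y_l)$ independently from $P$ and put

$$w_{P,n}=\frac1n\sum_{l=1}^n y_l\Phi(X_l).$$

This is the weight vector of the Parzen window classifier. Let $R(\epsilon)$ be the least $h$ such that, for every $P$ and $n$, some codebook $\mathcal C$ of at most $e^h$ vectors satisfies

$$E\operatorname{dist}(w_{P,n},\mathcal C)^2\le\epsilon^2 .$$

The codebook may depend on $P$ and $n$. In particular the mean costs nothing, and only the fluctuation must be encoded.

Throughout, $\Lambda=\ln\ln(m+16)$, and $c$ denotes an absolute constant whose value may change.

**Theorem 1 (Main Result):** For every kernel, every sample of size $m$ and every $\epsilon>0$,

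$$R(c\epsilon)\le c\ln\mathcal N(\epsilon),\qquad \ln\mathcal N(c\epsilon)\le c\Lambda^8\bigl(1+R(\epsilon)\bigr).$$

The second inequality carries the content. A cover must handle all kernel expansions, however their terms are coordinated. The theorem says that coordination gains almost nothing over independence. Maurey's sampling argument, the standard source of upper bounds for convex hulls, thus has a converse: independent sampling always yields a nearly optimal lower bound.

The second description can be computed from the Gram matrix $K$. Draw labels $\eta\sim N(0,K)$ and solve the SV regression problem

$$\text{minimize } |w|\quad\text{subject to}\quad|\eta_i-\langle w,\Phi(x_i)\rangle|\le\tau,\quad i\le m. \tag{2}$$

The support vectors are the $\Phi(x_i)$ whose constraints are tight. Let $\operatorname{sv}(\tau)$ be the expected dimension of their span, and put

$$S(\tau)=\int_\tau^\infty\operatorname{sv}(u)\,\frac{du}u .$$

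**Theorem 2:** For every kernel, every sample of size $m$, every $\tau>0$ and every $h\ge1$:

1) if $S(\tau)\le h$, then $\ln\mathcal N(c\tau/\sqrt h)\le ch$;
2) if $\ln\mathcal N(\tau/\sqrt h)\le h$ and $h\ge\ln2m$, then $S(c\Lambda\tau)\le ch$.

So covering numbers and numbers of support vectors, the two classical measures of the capacity of an SV machine, are nearly equivalent. The factor $\Lambda$ is of the best possible order. Applying 2) and then 1) shows that one scale controls all finer ones.

**Corollary 3:** If $h\ge\max\{1,\ln2m,\ln\mathcal N(\epsilon)\}$ and $a\ge1$, then $\ln\mathcal N(c\Lambda\epsilon/a)\le ca^2h$.

The closest antecedent of Theorem 2 is the geometric lemma of Milman and Szarek [13], which could replace our Lemma 7 at the price of a higher power of $\Lambda$. Identifying degrees of freedom with the dimension of a face is standard [12]. The proof of Theorem 1 adapts three known ideas: the signed measures of Méla and Pisier [11], [16], decorrelation by conditioning [17], and Zadik's link between Gaussian width and Bayesian estimation error [20].

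Section II collects notation and known results. Section III proves Theorem 2. Section IV reduces Theorem 1 to a width estimate, which is proved in Appendix A. Section V gives two examples, and Section VI concludes.

## II. Definitions and Previous Results

Put $t_i=\Phi(x_i)$ and identify the span of these vectors with $\mathbb R^D$. Let $U$ be the Euclidean unit ball, and define

$$Q=\operatorname{conv}\{\pm t_i\},\qquad\|w\|_X=\max_i|\langle w,t_i\rangle|,\qquad L=\{w:\|w\|_X\le1\}.$$

Write $\mathcal N(A,A')$ for the least number of translates of $A'$ that cover $A$. Then $\mathcal N(\epsilon)=\mathcal N(U,\epsilon L)$. By projecting onto $Q$, we may take the centers of a Euclidean cover of $Q$ to lie in $Q$.

The letter $G$ denotes a standard Gaussian vector, and $\|V\|_2=(E|V|^2)^{1/2}$. Entropy $H$ and mutual information $I(\cdot\,;\cdot)$ are in nats. The *local width* of $Q$ is

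$$\omega(r)=E\max_{z\in Q\cap rU}\langle z,G\rangle=E\min_w\bigl(\|G-w\|_X+r|w|\bigr), \tag{3}$$

where the equality is convex duality. Let $Z=Z(G)$ be a measurable maximizer. Since $Z\in Q$, there are random vectors $\xi_1,\xi_2,\ldots\in\{\pm t_i\}$ that, given $G$, are independent and identically distributed with mean $Z$. We call this a *sampling sequence* for $\omega(r)$.

We use the following results.

*Duality* [1]. For all $\epsilon>0$,

$$\ln\mathcal N(Q,c\epsilon U)\le c\ln\mathcal N(\epsilon),\qquad\ln\mathcal N(c\epsilon)\le c\ln\mathcal N(Q,\epsilon U). \tag{4}$$

Since $w_{P,n}\in Q$, we have $R(\epsilon)\le\ln\mathcal N(Q,\epsilon U)$. This proves the first inequality of Theorem 1.

*Sudakov's inequality.* For bounded $A$, $\ln\mathcal N(A,rU)\le c\,r^{-2}(E\sup_{a\in A}\langle a,G\rangle)^2$. If $z\in Q$, then $(Q-z)\cap4rU\subset2(Q\cap4rU)$. Hence

$$\ln\mathcal N(Q,rU)\le\ln\mathcal N(Q,4rU)+c\,\omega(4r)^2/r^2. \tag{5}$$

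*Hargé's inequality* [6]. If $f$ is convex and $A$ is a symmetric convex body, then $E[f(G)\mid G\in A]\le Ef(G)$.

*Talagrand's inequality* [19]. For any random variable $\Xi$ there is a standard Gaussian $G'$, independent of $\Xi$, with $\|G-G'\|_2^2\le2I(G;\Xi)$. It can be built from $(G,\Xi)$ and independent randomness. Consequently, if $V$ is a function of $\Xi$,

$$|E\langle V,G\rangle|\le\|V\|_2\sqrt{2I(G;\Xi)}. \tag{6}$$

*Marton's inequality* [10]. Suppose a law on sequences of length $n$ has relative entropy $n\delta$ with respect to a product law. Then the two can be coupled so that the expected fraction of differing terms is at most $\sqrt{\delta/2}$.

*Information and estimation* [15]. If $V$ takes finitely many values, $G$ is independent of $V$, and $A$ is positive definite, then

$$\nabla_A\,I(V;A^{1/2}V+G)=\tfrac12E\operatorname{Cov}(V\mid A^{1/2}V+G). \tag{7}$$

## III. Covering Numbers and Support Vectors

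Both theorems use a scaling operator that shortens the feature vectors at a small cost in volume.

**Lemma 4:** Suppose $R(\epsilon)\le h$, where $h$ is a positive integer. There is a matrix $0\prec B\preceq I$ with $\det B\ge e^{-4h}$ and $|Bt_i|\le e^4\epsilon\sqrt h$ for all $i$.

*Proof:* Rescale so that $\epsilon\sqrt h=1$. Take any feature vectors $u_1,\dots,u_h$, with repetition allowed. For $T\subset[h]$, put $f(T)=\ln\det(I+\sum_{l\in T}u_lu_l^\top)$. We claim that $f([h])\le8h$.

Draw $h$ indices uniformly and independently from $[h]$, and let $A$ have the corresponding $u_l$ as columns. Let $y$ be uniform on $[-1,1]^h$. By hypothesis, some set $\mathcal C$ of at most $e^h$ vectors satisfies $E\operatorname{dist}(Ay,\mathcal C)^2\le h$. For fixed $A$ and $z$,

$$E_y e^{-|Ay-z|^2/2}\le2^{-h}e^{h/2}\int e^{-(|y|^2+|Ay-z|^2)/2}\,dy\le\frac{(e\pi/2)^{h/2}}{\det(I+AA^\top)^{1/2}}.$$

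Sum over $z\in\mathcal C$, apply Jensen's inequality, and average over $A$. This gives

$$E\ln\det(I+AA^\top)\le\bigl(3+\ln(e\pi/2)\bigr)h\le4.5h.$$

The function $f$ is monotone and submodular, so $f(T)\ge\sum_{l\in T}(f([l])-f([l-1]))$. Each index is drawn with probability at least $1-1/e$. Thus $(1-1/e)f([h])\le4.5h$, which proves the claim.

Now start from $\Sigma=I$, and add $t_it_i^\top$ to $\Sigma$ whenever $t_i^\top\Sigma^{-1}t_i>e^8$. Each step multiplies $\det\Sigma$ by more than $e^8$. By the claim, the process stops after fewer than $h$ steps, with $\det\Sigma\le e^{8h}$. Take $B=\Sigma^{-1/2}$. □

Put $\Delta(\tau)=E\operatorname{dist}(G,\tau L)^2$.

**Lemma 5:** $\Delta(\tau)\le\operatorname{sv}(\tau)\le\Delta(\tau/2)$.

*Proof:* Realize the labels as $\eta_i=\langle G,t_i\rangle$. The solution of (2) is $w=G-p$, where $p$ is the point of the polytope $\tau L$ nearest to $G$. The map $G\mapsto w$ is Lipschitz and piecewise affine. Almost everywhere, its derivative is the orthogonal projection onto the span of the support vectors. Gaussian integration by parts gives $\operatorname{sv}(\tau)=E\langle w,G\rangle$.

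We have $\langle w,p\rangle=\max_{v\in\tau L}\langle w,v\rangle\ge0$, so $\langle w,G\rangle\ge|w|^2$. For $v\in\frac\tau2L$,

$$|G-v|^2\ge2\langle w,G-v\rangle-|w|^2\ge2\langle w,G\rangle-\langle w,p\rangle-|w|^2=\langle w,G\rangle.\qquad\square$$

**Lemma 6:** $S(2\tau)\le-\ln\Pr(G\in\tau L)$.

*Proof:* The function $|x|^2-\operatorname{dist}(x,uL)^2=\max_{v\in uL}(2\langle x,v\rangle-|v|^2)$ is convex. Hargé's inequality therefore gives

$$u\frac{d}{du}\ln\Pr(G\in uL)=D-E\bigl[|G|^2\mid G\in uL\bigr]\ge\Delta(u).$$

Integrate against $du/u$ over $[\tau,\infty)$ and use Lemma 5. □

**Lemma 7:** Suppose $h\ge\ln2m$, $\ln\mathcal N(Q,\epsilon U)\le h$, and $|t_i|\le e^4\epsilon\sqrt h$ for all $i$. Then $\omega(r)\le c\sqrt h\,(r+\Lambda\epsilon)$ for all $r>0$.

*Proof:* Let $V_0$ be the average of the first $\lfloor h/\ln2m\rfloor$ terms of a sampling sequence. It takes at most $e^h$ values, and $E\langle V_0,G\rangle=\omega(r)$.

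Fix an $\epsilon$-cover of $Q$ by at most $e^h$ points of $Q$. Given $V_j$, let $V_j'$ be a conditionally independent copy given $G$. Let $V_{j+1}$ be the point of the cover nearest to $(V_j+V_j')/2$. The rounding error has norm at most $\epsilon$ and takes at most $e^{2h}$ values. By (6),

$$\omega(r)\le E\langle V_j,G\rangle+2j\epsilon\sqrt h\le\sqrt{2h}\,\|V_j\|_2+2j\epsilon\sqrt h .$$

Moreover, $|E[V_j\mid G]|\le r+j\epsilon$. The numbers $\sigma_j=\|V_j-E[V_j\mid G]\|_2$ satisfy

$$\sigma_0\le c\epsilon\sqrt{\ln2m},\qquad\sigma_{j+1}\le\sigma_j/\sqrt2+\epsilon .$$

So $\sigma_j\le c\epsilon$ for some $j\le c\Lambda$, and the lemma follows. □

*Proof of Theorem 2:* 1) By (3), $\omega(r)\le u+r\sqrt{\Delta(u)}$ for every $u>0$. Apply (5) at the radii $4^j\tau/\sqrt h$, $j\ge0$, using $u=2^{j+1}\tau$ at the $j$th radius. Since $\Delta$ is nonincreasing, Lemma 5 gives

$$\ln\mathcal N(Q,\tau h^{-1/2}U)\le c\sum_{j\ge0}\bigl(4^{-j}h+\Delta(2^{j+1}\tau)\bigr)\le c\bigl(h+S(\tau)\bigr).$$

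Now use (4).

2) Put $\epsilon=\tau/\sqrt h$. By (4), Lemma 4 applies with $c\epsilon$ and $\lceil ch\rceil$ and yields a matrix $B$. Since $B$ is a contraction, Lemma 7 applies to $BQ$ with the same parameters. So the local width of $BQ$ at radius $\Lambda\epsilon$ is at most $c_1\Lambda\tau$, for an absolute constant $c_1$.

By (3) and Markov's inequality, with probability at least $1/2$,

$$BG\in2c_1\Lambda\tau L+2c_1\sqrt h\,U .$$

By hypothesis, this set is covered by $e^h$ translates of $4c_1\Lambda\tau L$. Anderson's inequality gives $\Pr(BG\in4c_1\Lambda\tau L)\ge e^{-h}/2$. The density of $G$ is everywhere at least $\det B$ times that of $BG$. Hence $\Pr(G\in4c_1\Lambda\tau L)\ge e^{-ch}$, and Lemma 6 completes the proof. □

## IV. Independent Expansions Are Extremal

Lemma 7 assumed a cover of all of $Q$. The main technical theorem bounds the local width using only codebooks for independent expansions. Put $b=\lceil\ln2m\rceil$.

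**Theorem 8:** Suppose $h\ge b$, $R(h^{-1/2})\le h$, and $|t_i|\le e^4$ for all $i$. Then, for all $r>0$,

$$\omega(r)\le c\bigl(\Lambda^4+\Lambda^2r\sqrt h\bigr).$$

*Proof of Theorem 1:* Put $h=\lceil R(\epsilon)\rceil+1$ and rescale so that $\epsilon=h^{-1/2}$. Choose a maximal set of feature vectors with pairwise distances greater than $4\epsilon$. Apply the definition of $R$ with $n=1$, label $1$, and the uniform distribution on this set. At least $3/4$ of its points lie within $2\epsilon$ of the codebook, and no two share a codeword. So the set has at most $\frac43e^{h-1}$ points.

Replacing the sample by this set changes $Q$ by at most $4\epsilon$ in Hausdorff distance. We may therefore assume $h\ge b$.

Take $B$ from Lemma 4. A contraction does not increase $R$, so Theorem 8 applies to $BQ$. By Maurey's argument, the averages of $\lfloor h/b\rfloor$ of the vectors $\pm Bt_i$ form a $c\epsilon\sqrt b$-cover of $BQ$ of size at most $e^h$. Starting from this cover, $c\Lambda$ applications of (5) give

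$$\ln\mathcal N(BQ,\epsilon U)\le h+c\sum_{0\le j\le c\Lambda}\bigl(16^{-j}\Lambda^8+\Lambda^4\bigr)h\le c\Lambda^8h .$$

The semiaxes of $B^{-1}U$ are at least $1$ and have product at most $e^{4h}$. So at most $12h$ of them exceed $\sqrt2$. A volume estimate in those directions gives $\mathcal N(B^{-1}U,2U)\le e^{ch}$. Therefore $\ln\mathcal N(Q,2\epsilon U)\le c\Lambda^8h$, and (4) finishes the proof. □

*Proof Outline*

The terms of a sampling sequence depend on one another through $G$. Conditioning removes this dependence, but only in blocks much shorter than $h$. Such a block can be listed in fewer than $h$ nats, so the hypothesis says nothing about it directly. Appendix A overcomes this in four steps.

1) A code for a long independent expansion yields a denoiser for a short one, apart from a linear term of controlled Hilbert–Schmidt norm.
2) A second scaling operator, chosen by water-filling on the estimation error, disposes of the linear term.
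3) After this scaling, a short independent expansion has small correlation with any standard Gaussian vector.
4) A conditioned block of the sampling sequence is close to such an expansion.

## V. Examples

In both examples $J$ is large, $h=4^J$, and $\Lambda$ is of order $J$.

*An additive kernel.* This example adapts a construction of Gao [4]. Inputs have coordinates $x^{(j)}\in\{1,\dots,h2^{2^j}\}$ for $J<j\le2J$. The sample consists of all inputs, and

$$k(x,\tilde x)=\sum_j2^{-j}\,\mathbf 1\{x^{(j)}=\tilde x^{(j)}\}.$$

The $j$th block of $w_{P,n}$ is $2^{-j/2}$ times a vector with at most $n$ nonzero entries, all in $[-1,1]$.

Replace each block with $n2^j>h$ by its mean. The total mean squared error is at most $2/h$. In the other blocks, round the entries toward zero to multiples of $1/h$. This adds squared error at most $1/h$ and costs at most $cn2^j$ nats for block $j$. Hence $R(2/\sqrt h)\le ch$.

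On the other hand, $Q$ contains the product of the scaled probability simplices of the blocks. Fix an integer $M\le J$. In block $j$, take $n_j=Mh/2^j$ disjoint groups of $2^{2^j}$ coordinates, and put mass $1/n_j$ on one coordinate of each group. These points are indexed by binary words of length $JMh$. Their squared distance is at least $2(Mh)^{-2}$ times the Hamming distance.

The Gilbert–Varshamov bound gives $e^{JMh/8}$ such points with squared distances at least $J/(2Mh)$. For fixed $a\ge1$, take $M=\lfloor J/(10a^2)\rfloor$. Then $\ln\mathcal N(Q,ah^{-1/2}U)$ is at least of order $J^2h$. By (4), the exponent $8$ in Theorem 1 cannot be reduced below $2$.

*A tree kernel.* Here we adapt an argument of Lifshits [9]. Take a forest with $h$ roots at level $0$, in which each node at level $j-1$ has $2^{2^j}$ children, for $1\le j\le J$. The inputs are the leaves. Put $\Phi(x)=\sum_j2^{-j/2}e_{v_j}$, where $v_j$ is the ancestor of $x$ at level $j$ and the $e_v$ are orthonormal.

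A point of $Q$ has coordinates $2^{-j}{}^{/2}\nu(v)$, where $\nu$ is a signed measure on the leaves with total variation at most $1$, and $\nu(v)$ is its mass below $v$. Call a node $v$ at level $j=j(v)$ *heavy* if $|\nu|(v)\ge2^j/h$.

The subtree of a highest light node $v$ contributes at most $2|\nu|(v)/h$ to the squared norm. So discarding all light nodes costs at most $2/h$. The heavy nodes are determined by the lowest ones, which satisfy $\sum2^{j(v)}\le h$. The number of possible heavy sets is thus at most

$$e^{3h}\prod_v\bigl(1+e^{-3\cdot2^{j(v)}}\bigr)\le e^{4h}.$$

Level $j$ has at most $h/2^j$ heavy nodes. Rounding their masses toward zero to multiples of $1/h$ costs at most $c(j+1)h/2^j$ nats, and the total squared error is at most $2/h$. Hence $\ln\mathcal N(c/\sqrt h)\le ch$.

However, descend a tree by always choosing the child with the largest Gaussian coordinate. This reaches a leaf whose expected label is at least $c_0J$, where $c_0>0$ is absolute. The $h$ trees are orthogonal and $|\Phi(x)|^2\le2$, so

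$$\operatorname{sv}(\tau)\ge\Delta(\tau)\ge h(c_0J-\tau)^2/2\qquad(\tau\le c_0J).$$

Thus $S(c_0J/4)/h\to\infty$. The factor $\Lambda$ in Theorem 2 cannot be replaced by $o(\Lambda)$.

## VI. Conclusion

We have described the covering numbers of an arbitrary SV machine, up to doubly logarithmic factors, in two ways. One is the rate needed to quantize an independent kernel expansion, whose Gaussian counterpart is the eigenvalue formula (1). The other is a count of support vectors. It can be estimated by solving (2) on simulated labels, so kernels can be compared on given data using bounds from both sides.

Neither description is a closed formula. The factor in Theorem 2 is optimal, but for Theorem 1 we have shown only that the best exponent lies between $2$ and $8$.

## Appendix A
## Proof of Theorem 8

Put

$$n=\max\{1,\lfloor h/b^4\rfloor\},\qquad J=\lceil\log_2b\rceil,\qquad\beta_j=2^jn\quad(0\le j\le J).$$

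Then $J\le c\Lambda$, $h/n\le2b^4$, and $nb\le\beta_J\le2h$.

In the first three steps, $V$ is the centered average of $n$ independent draws from an arbitrary distribution on $\{\pm t_i\}$. Thus $\|V\|_2^2\le c/n$ and $H(V)\le nb$. In Steps One and Two, $G$ is independent of $V$.

*Step One*

**Lemma 9:** Let $B$ be a contraction, let $n\le\beta\le2h$, and put $\mathcal E=E\operatorname{Cov}(BV\mid\beta BV+G)$. Then

$$\operatorname{tr}\mathcal E\le c\Lambda^3/\beta+c\Lambda h\,\|\mathcal E\|_{\rm op}.$$

*Proof:* Put $Y=\beta BV$ and $p=\lceil h/\beta\rceil$. Then $p\le2b^4$ and $h\le p\beta\le3h$. Choose a positive integer $d\le c\Lambda$ with $2d\,2^{-d}\le p^{-1/2}$.

Bernstein's inequality gives $|q'(0)|\le2d\max_{[-1/2,1/2]}|q|$ for polynomials $q$ of degree at most $d$. By the Hahn–Banach and Carathéodory theorems, the functional $q\mapsto q'(0)$ is represented by a signed measure $\sigma$ on at most $d+2$ points of $[-1/2,1/2]$, with total variation $\|\sigma\|\le2d$. Hence

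$$\int\rho\,d\sigma=1,\qquad\Bigl|\int\rho^j\,d\sigma\Bigr|\le p^{-1/2}\quad(j\ne1). \tag{8}$$

*A long expansion can be denoised.* Take independent copies $Y_1,\dots,Y_p$ of $Y$, and independent $\rho_1,\dots,\rho_p$ with law $|\sigma|/\|\sigma\|$. Put $\zeta_l=\rho_lY_l$ and $\Theta=\sum_l\zeta_l$.

Condition on the $\rho_l$ and group the terms by the value of $\rho_l$. A group of $p'$ terms with value $\rho$ equals $\rho\beta p'B$ times a centered independent average of length $np'$. By hypothesis, it has a codebook of size at most $e^h$ with root mean squared error at most $\beta p'/\sqrt h$.

Form the sumset of these codebooks, and take the union over the at most $(p+1)^{d+2}$ lists of group sizes. This gives a fixed codebook $\mathcal C$ with

$$\ln|\mathcal C|\le c\Lambda h,\qquad E\operatorname{dist}(\Theta,\mathcal C)^2\le9h .$$

Let $f(x)$ be the point of $\mathcal C$ nearest to $x$. Put $\hat\Theta=f(\Theta+G)$ and $\Theta^*=f(\Theta)$. Then

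$$|\hat\Theta-\Theta|^2\le|\Theta^*-\Theta|^2+2\langle G,\hat\Theta-\Theta^*\rangle .$$

The difference $\hat\Theta-\Theta^*$ takes at most $|\mathcal C|^2$ values. Applying (6) and the triangle inequality, and solving the resulting quadratic inequality, we get

$$\|\hat\Theta-\Theta\|_2^2\le c\Lambda h. \tag{9}$$

*The response to one term.* Define

$$e_0(G)=E[\hat\Theta-\Theta\mid G],\qquad e_l(G,\zeta_l)=E[\hat\Theta-\Theta\mid G,\zeta_l]-e_0(G).$$

These are orthogonal projections of $\hat\Theta-\Theta$ onto mutually orthogonal subspaces of $L_2$, and $e_1,\dots,e_p$ have equal norms. By (9),

$$\|e_0\|_2^2\le c\Lambda h,\qquad\|e_1\|_2^2\le c\Lambda h/p\le c\Lambda\beta .$$

Put $g(x)=Ef(x+\zeta_2+\dots+\zeta_p)$. Since $E\zeta_l=0$,

$$g(G+\zeta_1)=\zeta_1+e_0(G)+e_1(G,\zeta_1). \tag{10}$$

*Removing the background term $e_0$.* Let $G'$ be another independent standard Gaussian vector, and put $T_\rho g(x)=Eg(\rho x+\sqrt{1-\rho^2}\,G')$. The operator $T_\rho$ multiplies the Hermite component of degree $j$ by $\rho^j$.

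Define $\tilde g=\int T_\rho g\,d\sigma(\rho)$ and $G_\rho=\rho G+\sqrt{1-\rho^2}\,G'$. By (8) and (10),

$$\tilde g(Y+G)=Y+\int T_\rho e_0(G)\,d\sigma+\int E_{G'}\,e_1(G_\rho,\rho Y)\,d\sigma .$$

For each $\rho$, the vector $G_\rho$ is standard Gaussian and independent of $Y$. By Jensen's inequality, the last term has $L_2$ norm at most $2d\|e_1\|_2$.

Let $MG$ be the Hermite component of $e_0$ of degree one, so that $\|M\|_{\rm HS}^2\le c\Lambda h$. By (8), the middle term is within $p^{-1/2}\|e_0\|_2$ of $MG$ in $L_2$. Writing $X=Y+G$, we obtain

$$\|\tilde g(X)-MX-(I-M)Y\|_2^2\le c\Lambda^3\beta .$$

Conditional expectation minimizes mean squared error. So $Y'=Y-E[Y\mid X]$ satisfies $\|(I-M)Y'\|_2^2\le c\Lambda^3\beta$. The covariance of $Y'$ is $\beta^2\mathcal E$. Hence

$$\beta^2\operatorname{tr}\mathcal E\le2\|(I-M)Y'\|_2^2+2\|MY'\|_2^2\le c\Lambda^3\beta+c\Lambda h\beta^2\|\mathcal E\|_{\rm op}.\qquad\square$$

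*Step Two*

**Lemma 10:** There is a matrix $0\prec B\preceq I$ with $\operatorname{rank}(I-B)\le c\Lambda^4h$ such that the matrices $\mathcal E(\beta)=E\operatorname{Cov}(BV\mid\beta BV+G)$ satisfy

$$\operatorname{tr}\mathcal E(\beta)\le c\Lambda^3/\beta\qquad(0<\beta\le\beta_J).$$

*Proof:* Over matrices $0\prec A\preceq I$, minimize

$$F(A)=\sum_{j=0}^J\frac1{\beta_j}\,I(V;\beta_jA^{1/2}V+G)-\frac1{2h}\ln\det A .$$

The minimum is attained, because $F$ is continuous and tends to infinity as $\det A\to0$. Let $A$ be a minimizer. Put $B=A^{1/2}$ and $\bar{\mathcal E}=\sum_j\beta_j\mathcal E(\beta_j)$.

For a unit vector $v$, (7) gives

$$\frac d{d\delta}F(A+\delta Bvv^\top B)\Big|_{\delta=0}=\tfrac12\bigl(v^\top\bar{\mathcal E}v-1/h\bigr).$$

Small negative $\delta$ is always admissible, so $\bar{\mathcal E}\preceq I/h$. If $v$ is an eigenvector of $A$ with eigenvalue less than $1$, both signs are admissible, and $v^\top\bar{\mathcal E}v=1/h$. Therefore

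$$\|\mathcal E(\beta_j)\|_{\rm op}\le\frac1{h\beta_j},\qquad\operatorname{rank}(I-B)\le h\operatorname{tr}\bar{\mathcal E}.$$

Lemma 9 now gives $\operatorname{tr}\mathcal E(\beta_j)\le c\Lambda^3/\beta_j$. Summing over $j$ gives $\operatorname{tr}\bar{\mathcal E}\le c\Lambda^4$, which proves the rank bound. The estimate for the remaining $\beta$ follows because $\operatorname{tr}\mathcal E(\beta)$ is nonincreasing and at most $c/n$. □

*Step Three*

**Lemma 11:** Let $B$ be as in Lemma 10. For every standard Gaussian vector $G'$, however it depends on $V$,

$$E\langle BV,G'\rangle\le c\Lambda^4.$$

*Proof:* Let $W$ be a Brownian motion in $\mathbb R^D$, independent of $(V,G')$. Put $X_j=\beta_j^2BV+W(\beta_j^2)$. The observation $X_j$ is sufficient for $V$ given $X_0,\dots,X_j$. By data processing, (7) and Lemma 10,

$$I(G';X_0,\dots,X_j)\le I(V;X_j)=\int_0^{\beta_j}\beta\operatorname{tr}\mathcal E(\beta)\,d\beta\le c\Lambda^3\beta_j .$$

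Put $\mu_j=E[BV\mid X_0,\dots,X_j]$ and $\mu_{-1}=0$. Then $\|\mu_j-\mu_{j-1}\|_2^2\le c\Lambda^3/\beta_j$ for $0\le j\le J$. So (6) gives

$$E\langle\mu_j-\mu_{j-1},G'\rangle\le c\Lambda^3 .$$

The remainder satisfies $\|BV-\mu_J\|_2^2\le c\Lambda^3/\beta_J$. It is a function of $(V,W)$, and $I(G';V,W)\le H(V)\le\beta_J$. By (6), it contributes at most $c\Lambda^{3/2}$. Adding the $J+2$ contributions proves the lemma. □

*Step Four*

Let $G$, $Z$ and $\xi_1,\xi_2,\dots$ be as in the definition of a sampling sequence for $\omega(r)$. By exchangeability, the numbers

$$\theta_q=H(\xi_{q+1}\mid\xi_1,\dots,\xi_q)$$

are nonincreasing. They lie in $[0,b]$.

If $n>1$, choose $q\in\{0,n,\dots,(b^3-1)n\}$ with $\theta_q-\theta_{q+n}\le b^{-2}$. If $n=1$, take $q=0$. Put $\Xi=(\xi_1,\dots,\xi_q)$. In both cases $H(\Xi)\le qb\le h$.

Given $\Xi$, the terms $\xi_{q+1},\dots,\xi_{q+n}$ have a common law $P_\Xi$. The relative entropy of their joint law with respect to $P_\Xi^{\otimes n}$ has expectation

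$$\sum_{l=0}^{n-1}(\theta_q-\theta_{q+l})\le n/b^2 .$$

By Marton's and Jensen's inequalities, there are $\tilde\xi_1,\dots,\tilde\xi_n$, independent with law $P_\Xi$ given $\Xi$, such that

$$\frac1n\sum_l\Pr(\tilde\xi_l\ne\xi_{q+l})\le\frac1b. \tag{11}$$

By Talagrand's inequality, there is a standard Gaussian $G'$, independent of $\Xi$, with $\|G-G'\|_2^2\le2h$. We build it from $(G,\Xi)$ and fresh randomness, so that $E[\xi_{q+l}\mid G,G',\Xi]=Z$ for $l\ge1$.

Let $B=B_\Xi$ be the matrix that Lemma 10 assigns to $P_\Xi$. Then

$$\omega(r)=E\langle Z,G-G'\rangle+E\langle Z,(I-B)G'\rangle+\frac1n\sum_{l=1}^nE\langle B\xi_{q+l},G'\rangle .$$

Since $|Z|\le r$, the first term is at most $r\sqrt{2h}$. The matrix $I-B$ is independent of $G'$, has norm at most $1$, and has rank at most $c\Lambda^4h$. So the second term is at most $c\Lambda^2r\sqrt h$.

In the third term, replace $\xi_{q+l}$ by $\tilde\xi_l$. By (11) and the Cauchy–Schwarz inequality, this changes it by at most

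$$2b^{-1/2}\Bigl(E\max_i\langle Bt_i,G'\rangle^2\Bigr)^{1/2}\le c .$$

The mean of $P_\Xi$ contributes nothing, because $G'$ is independent of $\Xi$. After subtracting it, Lemma 11 applies conditionally on $\Xi$ and bounds the remaining expectation by $c\Lambda^4$. Hence $\omega(r)\le c(\Lambda^4+\Lambda^2r\sqrt h)$, which proves Theorem 8. □
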